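\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\GG}{\mathrm{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

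\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Periodic Clique Gossiping on Bounded-Degree Networks:\\ Eigenvalue Invariance up to a Necessary Polylogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a periodic clique-gossip protocol is known to be independent of the order of the cliques when their generalized line graph has no cycle. This paper treats networks with arbitrary cycles. We consider scalar protocols with doubly stochastic local weights bounded away from zero, in which each node is updated a bounded number of times per period. This covers every periodic clique-gossip averaging algorithm that uses each of its cliques once per period on a bounded-degree network. We prove that the eigenvalue gap of one period equals the algebraic connectivity of the graph of used links up to a factor polylogarithmic in the number $n$ of nodes, whatever the cliques and their order. A similar comparison holds for all the other eigenvalues. We also prove that a polylogarithmic factor is necessary. On certain graphs of maximum degree five, reordering the edges changes the convergence rate by at least a fixed power of $\log n$. Replacing the three gossips on some triangles by clique gossips can accelerate convergence by such a factor, and it can also slow convergence by such a factor. Hence the conjecture of Liu, Li, Anderson and Shi that this replacement always helps is false, even up to a constant, but on bounded-degree networks it holds for the gap up to a polylogarithmic factor.
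\end{abstract}

\section{Introduction}

In a gossip algorithm, the nodes of a network compute the mean of their values through repeated local averaging. When the interacting pairs are drawn at random, the mean-square rate is governed by the second eigenvalue of a graph Laplacian \cite{boyd}. When they follow a periodic schedule, the rate is governed by the second eigenvalue of an ordered product of local matrices, and much less is known. On a tree this eigenvalue does not depend on the order \cite{aym,hmlm}, a fact extended to more general local matrices in \cite{ma}. Explicit formulas exist for special schedules on rings \cite{ring}.

Liu, Li, Anderson and Shi \cite{llas} introduced clique gossiping, where a whole clique is updated at each step. They proved that the spectrum of one period is invariant under all reorderings if the generalized line graph, which joins intersecting cliques, has no cycle. On the basis of numerical examples they conjectured that replacing pairwise gossips by a clique gossip always speeds up convergence, and they asked how large the gain can be. They identified the obstacle as the difficulty of comparing the second eigenvalues of different products.

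Comparisons of \emph{norms} are available: the contraction of a product of projections can be estimated from their sum \cite{aav,gao,gm}. A norm bounds the eigenvalues from above, so it guarantees a certain speed. It cannot exclude a much higher asymptotic speed, because the product is not normal. Indeed, Mehta and Schulman \cite{ms} constructed doubly stochastic matrices with edge expansion at most $n^{-1/2}$ whose nontrivial eigenvalues all vanish. Their general upper bound on the gap, $35n$ times the edge expansion, is no better than a constant in our setting. The problem is therefore to prove that a slow eigenvalue exists.

We solve this problem, up to the exponent of a logarithm, for protocols with doubly stochastic weights bounded below and boundedly many updates per node in a period.
\begin{itemize}
\item We prove an approximate eigenvalue invariance principle with no condition on cycles (Theorem~\ref{thm:main}). If $\Fb$ is the transition matrix of one period and $\ell_2$ is the algebraic connectivity of the graph of used links, then
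\[
c\,\ell_2\le 1-|\lambda_2(\Fb)|\le C(\log n)^{\beta}\,\ell_2 ,
\]
where $c,C,\beta$ depend only on the two bounds just mentioned. The other eigenvalues obey the same comparison up to a factor of two in the index.
\item We prove that the logarithm cannot be removed (Theorem~\ref{thm:sharp}). On some graphs of maximum degree five, reordering gains a factor $(\log n)^{\alpha_0}$ with $\alpha_0>0$. On the same graphs, the replacement of three pairwise gossips by a triangle gossip, as in \cite[Example 5]{llas}, can gain or lose such a factor.
\end{itemize}

The upper bound rests on an inequality between the trace of a nonsymmetric Markov semigroup and the heat trace of the graph (Proposition~\ref{prop:trace}). Its proof borrows the Donsker--Varadhan functional \cite{dv} and the calculus of entropy along Markov bridges \cite{leonard}. The construction borrows the observation that a nonreversible drift can enlarge the eigenvalue gap of a Gaussian diffusion \cite{hhs}. The work there is to produce this effect using only equal-weight gossips on a sparse graph.

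Section~\ref{sec:model} sets up the model. Section~\ref{sec:inv} proves the invariance principle and shows by examples that its hypotheses are needed. Section~\ref{sec:sharp} contains the construction, and Section~\ref{sec:concl} lists open questions.

\section{Problem Definition}\label{sec:model}

\subsection{Network Model}
Let $\mathrm V=\{1,\dots,n\}$ with $n\ge2$. Let $\CC_1,\dots,\CC_d$ be cliques of a network on $\mathrm V$, each with at least two nodes. Repetitions are allowed. Their \emph{union graph} $\GG=(\mathrm V,\mathrm E)$ joins two nodes if some $\CC_k$ contains both. We assume that $\GG$ is connected. Its Laplacian $\Lb$ has eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_n$, and we write
\[
\En(x)=x^*\Lb x=\sum_{\{i,j\}\in\mathrm E}|x_i-x_j|^2,\qquad h(t)=\tr e^{-t\Lb}.
\]

\subsection{Periodic Clique-gossip Protocols}
Each node holds a real number. At step $k$ of a period the state is multiplied by a matrix $\Mb_k$, which acts as a block $\Wb_k$ on the coordinates in $\CC_k$ and as the identity on the others. One period is described by $\Fb=\Mb_d\cdots\Mb_1$. In the \emph{clique-gossip averaging algorithm}, all entries of $\Wb_k$ equal $1/|\CC_k|$.

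\begin{definition}
The protocol is \emph{$(w,\Delta)$-bounded} if every $\Wb_k$ is doubly stochastic with all entries at least $w>0$, and every node belongs to $\CC_k$ for at most $\Delta$ indices $k$.
\end{definition}

On a network of maximum degree $D$, an averaging algorithm that uses each clique of its coverage once per period, as assumed in \cite{llas}, is $(\frac1{D+1},2^D)$-bounded.

List the eigenvalues of $\Fb$, with multiplicity, so that $\lambda_1=1$ and $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put
\[
\gamma_k=1-|\lambda_k|.
\]
We call $\gamma_2$ the \emph{gap}. The worst-case asymptotic convergence factor per step is $\nu=|\lambda_2|^{1/d}$, and we call $-\log\nu$ the \emph{convergence rate}. For a bounded protocol, $wn\le d\le\Delta n/2$.

\subsection{Matrix Inequalities}
The norms $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the Euclidean (or operator) norm and the Frobenius norm. We use two classical results.
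\begin{itemize}
\item (Weyl \cite{hj}) The sum of the $k$ largest squared moduli of eigenvalues of a square matrix is at most the sum of its $k$ largest squared singular values.
\item (Bernstein \cite{bern}) Every real square matrix satisfies $\|e^{\Xb}\|_{\rm F}^2\le\tr e^{\Xb+\Xb^\top}$.
\end{itemize}

\section{Eigenvalue Invariance on Networks with Cycles}\label{sec:inv}

\subsection{An Approximate Invariance Theorem}

\begin{theorem}\label{thm:main}
Given $w$ and $\Delta$, there are $c,C,\beta>0$ such that every $(w,\Delta)$-bounded periodic protocol with connected union graph on $n\ge2$ nodes has the following properties.
\begin{enumerate}[(i)]
\item $c\,\ell_2\le\gamma_2\le C(\log n)^\beta\ell_2$.
\item For $2\le k\le n$ and $k'=\lfloor k/2\rfloor+1$,
\[
\gamma_k\ge c\,\ell_{k'},\qquad \gamma_{k'}\le C(\log n)^\beta\ell_k .
\]
\item Suppose that $\ell_i\ge c_0\,i^s\ell_2$ for all $i\ge2$, where $c_0,s>0$. Then $\gamma_2\le C'\ell_2$, with $C'$ depending only on $w,\Delta,c_0,s$.
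\end{enumerate}
\end{theorem}

The hypothesis of (iii) holds, for instance, for cubic grids of any fixed dimension. Two consequences of (i) answer questions raised by \cite{llas}.

\begin{corollary}\label{cor:1}
The gaps of any two $(w,\Delta)$-bounded protocols with the same connected union graph differ by a factor of at most $(C/c)(\log n)^\beta$.
\end{corollary}

This covers all reorderings of a schedule. It also covers the replacement of the pairwise gossips inside a clique by one clique gossip, since that leaves the union graph unchanged.

\begin{corollary}
If a $(w,\Delta)$-bounded periodic protocol reaches consensus in finite time from every initial state, then $\ell_2\ge C^{-1}(\log n)^{-\beta}$.
\end{corollary}
\begin{proof}
Every eigenvector of $\Fb$ orthogonal to $\one$ is annihilated by a power of $\Fb$. Hence $\gamma_2=1$.
\end{proof}

\subsection{Estimates over One Period}
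Set $a=w^{2\Delta}$ and $b=4\Delta/w$. Products and square roots of vectors are taken entrywise. Parts (i) and (iii) of the next lemma are of a standard kind; compare \cite{aav,gao,gm}.

\begin{lemma}\label{lem:period}
A $(w,\Delta)$-bounded protocol has the following properties.
\begin{enumerate}[(i)]
\item $\Fb_{ij}\ge a$ if $i=j$ or $\{i,j\}\in\mathrm E$. Moreover, $\Ib-\Fb^\top\Fb\succeq a^2\Lb$.
\item $v^\top(\Ib-\Fb)u\le b\,\En(\sqrt{uv})$ for all positive vectors $u,v$.
\item If the protocol is an averaging algorithm, every eigenvalue of $\Fb$ satisfies $|1-\lambda|\le2\sqrt\Delta\,a^{-1}(1-|\lambda|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the expansion of $\Fb_{ij}$, take the term that stays at $j$ until a clique containing $i$ and $j$ is selected, moves to $i$, and stays there. At most $2\Delta$ of its factors differ from $1$, and each is at least $w$. The matrix $\Fb^\top\Fb$ is symmetric and doubly stochastic, so
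\[
x^\top(\Ib-\Fb^\top\Fb)x=\sum_{i<j}(\Fb^\top\Fb)_{ij}(x_i-x_j)^2.
\]
On each edge, $(\Fb^\top\Fb)_{ij}\ge\Fb_{ii}\Fb_{ij}\ge a^2$.

(ii) Let $f=\sqrt{uv}$ and $u^k=\Mb_k\cdots\Mb_1u$, with $u^0=u$. Since $1-y\le\log(1/y)$,
\begin{equation}\label{eq:tel}
v^\top(\Ib-\Fb)u=\sum_if_i^2\Big(1-\frac{(\Fb u)_i}{u_i}\Big)\le\sum_{k=1}^d\sum_{i\in\CC_k}f_i^2\log\frac{u_i^{k-1}}{u_i^k}.
\end{equation}
Fix $k$. Write $\Wb=\Wb_k$ and $y=u^{k-1}|_{\CC_k}$, and let indices range over $\CC_k$. Put
\[
f_*=\min_i f_i,\qquad s_i=1-f_*^2/f_i^2,\qquad p_{ij}=(1-s_i)\Wb_{ij}+s_i\delta_{ij}.
\]
Then $\sum_jp_{ij}=1$. Double stochasticity gives $\sum_if_i^2p_{ij}=f_j^2$. By Jensen's inequality,
\[
\log(\Wb y)_i\ge\sum_jp_{ij}\log y_j-\sum_jp_{ij}\log\frac{p_{ij}}{\Wb_{ij}}.
\]
The last sum is at most $\sum_j(p_{ij}-\Wb_{ij})^2/\Wb_{ij}=s_i^2(\Wb_{ii}^{-1}-1)$. Multiplying by $f_i^2$ and summing, we get
\[
\sum_if_i^2\log\frac{y_i}{(\Wb y)_i}\le\frac1w\sum_if_i^2s_i^2\le\frac4w\sum_i(f_i-f_*)^2 .
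\]
The final sum is at most the contribution of the edges of $\CC_k$ to $\En(f)$. Each edge lies in at most $\Delta$ of the cliques, so (ii) follows from \eqref{eq:tel}.

(iii) Let $x$ be a unit eigenvector, and put $x^k=\Mb_k\cdots\Mb_1x$ and $\mathbf Q_k=\Ib-\Mb_k$. The $\mathbf Q_k$ are orthogonal projections. Hence
\[
1-\lambda=\sum_k(\mathbf Q_kx)^*\mathbf Q_kx^{k-1},\qquad \sum_k\|\mathbf Q_kx^{k-1}\|^2=1-|\lambda|^2.
\]
By (i), $\sum_k\|\mathbf Q_kx\|^2\le\Delta\En(x)\le\Delta a^{-2}(1-|\lambda|^2)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A Trace Inequality}
The following proposition is the main tool. By Lemma~\ref{lem:period}, it applies to $\Ab=\Ib-\Fb$. Its constants do not depend on $n$ or $t$.

\begin{proposition}\label{prop:trace}
Let $0<a\le1$ and $b>0$. Let $\Ab$ be a real matrix with zero row and column sums and nonpositive off-diagonal entries. Suppose that $-\Ab_{ij}\ge a$ whenever $\{i,j\}\in\mathrm E$, and that $v^\top\Ab u\le b\,\En(\sqrt{uv})$ for all positive $u,v$. Put $\theta=a/2$ and $K=e^{4(b+1)/a}$. Then, for every $t>0$,
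\begin{equation}\label{eq:trace}
\|e^{-t\Ab/4}\|_{\rm F}^2\le h(\theta t),\qquad
\log\frac{h(\theta t)}{\tr e^{-t\Ab}}\le K\log\frac{h(\theta t)}{h(t)} .
\end{equation}
\end{proposition}
\begin{proof}
For $0\le\tau\le1$ define
\[
\Ab_\tau=(1-\tau)\Lb+\tau\Ab,\qquad Z(\tau)=\tr e^{-t\Ab_\tau}.
\]
For $i\ne j$ write $q_{ij}=-(\Ab_\tau)_{ij}\ge0$. These numbers are at least $a$ on edges, and $\sum_jq_{ij}=\sum_jq_{ji}$. Thus $\Ab_\tau+\Ab_\tau^\top\succeq2a\Lb$, and Bernstein's inequality gives
\begin{equation}\label{eq:frob}
\|e^{-t\Ab_\tau/4}\|_{\rm F}^2\le h(\theta t).
\end{equation}
This proves the first claim. We prove the second in three steps.

\medskip\noindent Step 1. We bound the derivative of $Z$. Fix $\tau$. For a node $o$ and $0<s<t$, let
\[
u=e^{-s\Ab_\tau}e_o,\qquad v=e^{-(t-s)\Ab_\tau^\top}e_o ,
\]
where $e_o$ is the coordinate vector. Both vectors are positive because $\GG$ is connected. By cyclicity of the trace, for \emph{every} $s\in(0,t)$,
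\begin{equation}\label{eq:cyc}
Z(\tau)=\sum_ov^\top u,\qquad -Z'(\tau)=t\sum_ov^\top(\Ab-\Lb)u .
\end{equation}
Define
\[
D(u,v)=\sum_{\{i,j\}\in\mathrm E}\Big[(v_i+v_j)(\sqrt{u_i}-\sqrt{u_j})^2+(u_i+u_j)(\sqrt{v_i}-\sqrt{v_j})^2\Big].
\]
For one edge, put
\[
\xi=(\sqrt{u_i}-\sqrt{u_j})(\sqrt{v_i}+\sqrt{v_j}),\qquad
\eta=(\sqrt{v_i}-\sqrt{v_j})(\sqrt{u_i}+\sqrt{u_j}).
\]
Then $\sqrt{u_iv_i}-\sqrt{u_jv_j}=(\xi+\eta)/2$ and $(u_i-u_j)(v_i-v_j)=\xi\eta$. Also, $(\xi^2+\eta^2)/2$ is at most the term of this edge in $D(u,v)$. Hence $\En(\sqrt{uv})\le D(u,v)$ and $|v^\top\Lb u|\le D(u,v)$. It follows that
\begin{equation}\label{eq:ZD}
-Z'(\tau)\le t(b+1)\sum_oD(u,v).
\end{equation}

\medskip\noindent Step 2. We bound $D$ by the derivative in $s$ of
\[
\Phi(s)=\sum_o\sum_iu_iv_i\log\frac{v_i}{u_i}.
\]
With dots denoting derivatives in $s$,
\[
\dot u_i=\sum_jq_{ij}(u_j-u_i),\qquad \dot v_j=\sum_iq_{ij}(v_j-v_i).
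\]
Therefore $\frac{d}{ds}(u_iv_i)=\sum_j(q_{ij}v_iu_j-q_{ji}v_ju_i)$. Put $\chi(x,y)=x\log(x/y)-x+y$. Substitution gives
\[
\frac d{ds}\sum_iu_iv_i\log v_i=\sum_{i\ne j}q_{ij}u_j\chi(v_i,v_j),\qquad
\frac d{ds}\sum_iu_iv_i\log u_i=-\sum_{i\ne j}q_{ij}v_i\chi(u_j,u_i).
\]
From $\log(x/y)\ge2(1-\sqrt{y/x})$ we get $\chi(x,y)\ge(\sqrt x-\sqrt y)^2$. Keeping only the terms that belong to edges, we obtain
\begin{equation}\label{eq:PhiD}
\dot\Phi(s)\ge a\sum_oD(u,v).
\end{equation}

\medskip\noindent Step 3. We integrate over the middle half of $[0,t]$. The numbers $u_iv_i/Z(\tau)$ form a probability distribution on the pairs $(o,i)$. Jensen's inequality gives
\[
\Phi(3t/4)\le Z\log\frac{\sum_o\|v(3t/4)\|^2}{Z},\qquad
-\Phi(t/4)\le Z\log\frac{\sum_o\|u(t/4)\|^2}{Z}.
\]
By \eqref{eq:frob}, both numerators are at most $h(\theta t)$. Averaging \eqref{eq:ZD} over $s\in[t/4,3t/4]$ and using \eqref{eq:PhiD}, we find
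\[
-Z'(\tau)\le\frac{2(b+1)}a\big(\Phi(3t/4)-\Phi(t/4)\big)\le\frac{4(b+1)}a\,Z(\tau)\log\frac{h(\theta t)}{Z(\tau)} .
\]
Thus $\psi(\tau)=\log\big(h(\theta t)/Z(\tau)\big)$ satisfies $\psi'\le(\log K)\psi$. Hence $\psi(1)\le K\psi(0)$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Part (i) is the case $k=2$ of part (ii).

\medskip\noindent Step 1. We prove the lower bound in (ii). By Lemma~\ref{lem:period}(i), the $i$th largest squared singular value of $\Fb$ is at most $1-a^2\ell_i$. Weyl's inequality gives
\[
2k\gamma_k\ge\sum_{i=1}^k(1-|\lambda_i|^2)\ge a^2\sum_{i=1}^k\ell_i\ge a^2\frac k2\,\ell_{k'} .
\]
So we may take $c=a^2/4$.

\medskip\noindent Step 2. We find a time at which the trace of $e^{-t\Ab}$, with $\Ab=\Ib-\Fb$, is large. For $j\ge0$ put
\[
t_j=\frac{\theta^j}{10\,\ell_k},\qquad y_j=\log\frac{h(t_j)}k+\frac15 .
\]
The function $h$ is decreasing, and $ke^{-1/10}\le h(t_j)\le n$. Since $k\ge2$, we have $1/10\le y_j\le\log n$. So there is a first index $j$ with $y_{j+1}\le(1+1/K)y_j$. For this index,
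\begin{equation}\label{eq:j}
(1+1/K)^j\le10y_j .
\end{equation}
Write $t=t_j$. By \eqref{eq:trace} and $h(\theta t)\ge h(t)$,
\[
\log\tr e^{-t\Ab}\ge\log h(t)-K(y_{j+1}-y_j)\ge\log h(t)-y_j=\log k-\tfrac15 .
\]
Hence $\tr e^{-t\Ab}\ge0.8k$.

\medskip\noindent Step 3. We extract the eigenvalues. The first $\lfloor k/2\rfloor$ terms of $\tr e^{-t\Ab}=\sum_ie^{-t(1-\lambda_i)}$ have total modulus at most $k/2$. Every other term has $1-\re\lambda_i\ge\gamma_{k'}$. By Weyl's inequality and \eqref{eq:trace},
\[
0.3k\le e^{-t\gamma_{k'}/2}\sum_{i=1}^ne^{-t(1-\re\lambda_i)/2}\le e^{-t\gamma_{k'}/2}h(\theta t)=k\,e^{-t\gamma_{k'}/2+y_{j+1}-1/5}.
\]
Thus $t\gamma_{k'}/2\le y_{j+1}+1.1\le13y_j$, that is,
\begin{equation}\label{eq:fin}
\gamma_{k'}\le260\,y_j\,\theta^{-j}\ell_k .
\end{equation}
Let $\beta=1+\log(1/\theta)/\log(1+1/K)$. Then \eqref{eq:j} gives $\theta^{-j}\le(10y_j)^{\beta-1}$. Therefore $\gamma_{k'}\le26(10\log n)^\beta\ell_k$, which proves (ii).

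\medskip\noindent Step 4. For (iii), take $k=2$. The hypothesis gives
\[
h(t_j)\le1+\sum_{i\ge2}e^{-c_0i^s\theta^j/10}=O(\theta^{-j/s}),
\]
so $y_j=O(1+j)$. Here the constants depend only on $w,\Delta,c_0,s$. Now \eqref{eq:j} bounds $j$ and $y_j$, and \eqref{eq:fin} completes the proof. \hfill$\square$

\subsection{Examples}
Neither of the two boundedness conditions can be dropped.

\medskip\noindent{\bf Example 1.} On the path $1,\dots,n$, use the edges from left to right, with the block
\[
\frac1{k+1}\begin{pmatrix}1&k\\k&1\end{pmatrix}
\]
on $\{k,k+1\}$. These are the sweep weights of \cite{ah}. Immediately after this step, node $k+1$ holds the mean of the values that nodes $1,\dots,k+1$ held when the period began. By induction, after $j$ periods the last $j$ nodes hold the global mean. Hence $\gamma_2=1$, although $\Delta=2$ and $\ell_2=O(n^{-2})$. Here $w=1/n$.

\medskip\noindent{\bf Example 2.} Consider pairwise averaging on $K_{2,r}$, so that $w=1/2$ and $\Delta=r$. Let the first hub visit the leaves in the order $1,\dots,r$. The block of this sweep on the leaves is $\Yb=(2\Ib-\Nb)^{-1}$, where $\Nb$ is the lower shift matrix.

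Suppose the second hub then visits the leaves in the reverse order. Nonnegativity gives $\tr\Fb^t\ge\tr(\Yb^\top\Yb)^t$. Since
\[
(2\Ib-\Nb)^\top(2\Ib-\Nb)\preceq\Ib+2(2\Ib-\Nb-\Nb^\top),
\]
three singular values of $\Yb$ are at least $1-O(r^{-2})$. So $\tr\Fb^t\ge2$ for an integer $t$ of order $r^2$. Then $(n-1)|\lambda_2|^t\ge1$, and $\gamma_2=O(n^{-2}\log n)$.

Suppose instead that the second hub uses an order for which the two visiting paths together form an expander. Such orders exist: two random Hamilton cycles form an expander with high probability \cite{friedman}, and deleting one edge from each keeps at least a third of every cut. The entries of $\Fb^\top\Fb$ are then at least $1/32$ on both paths, and also between each hub and its first leaf. Hence $\gamma_2$ is bounded below by a positive constant. With unbounded degree, the order can therefore matter polynomially.

\section{The Effect of Reordering and of Clique Replacement}\label{sec:sharp}

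To \emph{merge} a triangle is to replace three consecutive pairwise gossips on its edges by one averaging step on its three nodes.

\begin{theorem}\label{thm:sharp}
There are an absolute constant $\alpha_0>0$ and connected graphs of maximum degree at most five, with arbitrarily large numbers $n$ of nodes, each carrying four periodic averaging algorithms with the following properties.
\begin{enumerate}[(i)]
\item $\mathsf P_{\rm fast}$ and $\mathsf P_{\rm slow}$ are pairwise, and each uses every edge exactly once per period.
\item $\mathsf T_{\rm slow}$ is obtained from $\mathsf P_{\rm fast}$ by merging some disjoint triangles. In the same way, $\mathsf T_{\rm fast}$ is obtained from $\mathsf P_{\rm slow}$.
\item The gap of each fast algorithm is at least $(\log n)^{\alpha_0}$ times the gap of each slow algorithm. The same holds for the convergence rates.
\end{enumerate}
\end{theorem}

Thus the factor in Corollary~\ref{cor:1} has the right form, and the conjecture of \cite{llas} fails by an unbounded factor.

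The network consists of many copies of an expander, weakly coupled by triangles. On a long time scale each copy behaves as one state of a Markov chain. The order of the gossips on a triangle creates a small circulation among three states, and merging removes it. We first compute this circulation. We then design a chain in which small circulations enlarge the gap by a large factor.

Throughout this section, $c$, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

\subsection{Expanders and Triangles}
For every large even $m$ there is a cubic graph $\GG_0$ on $m$ nodes whose algebraic connectivity is at least a positive absolute constant \cite{friedman}. Let $\Fb_0$ be the product of its pairwise averaging matrices in any fixed order. Put $\Jb=\one\one^\top/m$ and $\widetilde\Fb=\Fb_0-\Jb$. By Lemma~\ref{lem:period}(i), $\|\widetilde\Fb\|\le1-2c_1$ for an absolute constant $c_1>0$. For $0<|\lambda-1|\le c_1$,
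\begin{equation}\label{eq:green}
(\lambda\Ib-\Fb_0)^{-1}\Fb_0=\frac{\Jb}{\lambda-1}+\Gb(\lambda),\qquad \Gb(\lambda):=(\lambda\Ib-\widetilde\Fb)^{-1}\widetilde\Fb .
\end{equation}
The function $\Gb$ is analytic on the whole disc $|\lambda-1|\le c_1$. There it satisfies
\[
\|\Gb(\lambda)\|\le1/c_1,\qquad \|\Gb(\lambda)-\Gb(1)\|\le|\lambda-1|/c_1^2.
\]

If $\Xb$ is real, $\|\Xb\|<1$ and $x=(\Ib-\Xb)y\ne0$ is real, then
\begin{equation}\label{eq:half}
x^\top(\Ib-\Xb)^{-1}x-\tfrac12\|x\|^2=\tfrac12\big(\|y\|^2-\|\Xb y\|^2\big)>0 .
\end{equation}
Since $\Gb(1)=(\Ib-\widetilde\Fb)^{-1}-\Ib$, the diagonal entries of $\Gb(1)$ lie in the fixed interval $\mathcal I=[-1/2,1/c_1]$.

Now consider a triangle with corners $0,1,2$. Let $\Wb$ be the result of averaging on $01$, then on $12$, then on $20$. The reverse order gives $\Wb^\top$. Define
\[
\Eb_{\rm f}=\Ib-\Wb,\qquad \Eb_{\rm r}=\Ib-\Wb^\top,\qquad \Eb_{\rm m}=\Ib-\one\one^\top/3,
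\]
for the forward, reversed and merged triangle. Let $\Pb$ be the cyclic shift $(\Pb x)_s=x_{s+1}$, with indices modulo three, and put
\[
\Lambda_\sigma=\Ib-\frac{1+\sigma}2\,\Pb-\frac{1-\sigma}2\,\Pb^\top .
\]

\begin{lemma}\label{lem:tri}
For $g\in\mathcal I$ and $\Eb\in\{\Eb_{\rm f},\Eb_{\rm r},\Eb_{\rm m}\}$, the matrix $\Ib+g\Eb$ is invertible, and its inverse has norm at most $C$. In the three cases, the matrix
\[
\sum_{j=0}^2\Pb^{-j}\Eb(\Ib+g\Eb)^{-1}\Pb^j
\]
equals $p\Lambda_{e}$, $p\Lambda_{-e}$ and $p'\Lambda_0$, respectively. The numbers $p,p',e$ depend on $g$, and $p,p',|e|\in[c,C]$.
\end{lemma}
\begin{proof}
On the plane $\one^\perp$ we have $\|\Wb\|<1$ by Lemma~\ref{lem:period}(i). The matrix $\Wb$ is not symmetric there, because it annihilates $(1,-1,0)^\top$ while $\Wb^\top$ maps this vector to $(1,1,-2)^\top/8$.

By \eqref{eq:half}, the operator $\Eb_{\rm f}^{-1}+g\Ib$ on this plane has positive definite symmetric part. It is not symmetric. Its inverse, which is the restriction of $\Yb=\Eb_{\rm f}(\Ib+g\Eb_{\rm f})^{-1}$, has the same two properties.

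The matrix $\Yb$ has zero row and column sums, so its antisymmetric part is a nonzero multiple of $\Pb-\Pb^\top$. The sum in the statement is circulant with zero row sums. Hence it equals $p\Lambda_e$ with $p=\tr\Yb>0$ and $e\ne0$.

The reversed case follows by transposition. In the merged case $p'=2/(1+g)$. Continuity on the compact interval $\mathcal I$ gives the uniform bounds.
\end{proof}

We fix the absolute constant
\begin{equation}\label{eq:eps}
\varepsilon=\min\Big\{1,\ \min_{g\in\mathcal I}\frac{p|e|}{p+p'}\Big\}>0,
\end{equation}
and then fix $\alpha\in(0,1)$ with $\tan(\pi\alpha/2)\le\varepsilon/2$.

\subsection{A Chain Accelerated by Small Circulations}
For $x=(x_0,x_1,x_2)\in\{1,\dots,N\}^3$, let $\Ub_x$ be the $3\times N$ matrix with $\Ub_xf=(f_{x_0},f_{x_1},f_{x_2})^\top$.

\begin{lemma}\label{lem:chain}
For every large integer $k$ there are $N\le e^{Ck^4}$ and weights $\omega_x\ge0$, with $1\le\sum_x\omega_x\le e^{Ck^4}$, such that the matrices
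\[
\Sb_\sigma=\sum_x\omega_x\Ub_x^\top\Lambda_\sigma\Ub_x
\]
have the following properties.
\begin{enumerate}[(i)]
\item $\|(\Sb_\varepsilon-\mu\Ib)f\|\ge\frac18\,4^{-k}\|f\|$ for all complex $f\perp\one$ and $|\mu|\le1/2$.
\item The positive semidefinite matrix $\Sb_0$ has an eigenvalue at most $3k^{-\alpha}$ on $\one^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=4^{-k}$, $\delta=8^{-k}$ and $r=k^3$. The proof has four steps.

\medskip\noindent Step 1. We start from a nearly symmetric matrix whose only eigenvalue is $1$. Write
\[
(1-z)^\alpha=1-\sum_{l\ge1}\kappa_lz^l,\qquad \kappa_l>0,\quad \kappa_1=\alpha,\quad \sum_l\kappa_l=1.
\]
Let $\Nb$ be the $k\times k$ lower shift, and let
\[
\Tb=\Ib-\sum_l\kappa_l\Nb^l=\Hb+\Bb,
\]
with $\Hb$ symmetric and $\Bb$ antisymmetric. This is a Toeplitz matrix whose symbol $(1-e^{i\vartheta})^\alpha$ has argument in $[-\pi\alpha/2,\pi\alpha/2]$. Therefore
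\begin{equation}\label{eq:sector}
|\xi^*\Bb\xi|\le\tfrac\varepsilon2\,\xi^*\Hb\xi\qquad(\xi\in\mathbb C^k).
\end{equation}
Next, $\Hb=\sum_l\kappa_l\big(\Ib-(\Nb^l+(\Nb^l)^\top)/2\big)$ is a sum of positive semidefinite matrices. The term $l=1$ gives $\Hb\succeq2\alpha(k+1)^{-2}\Ib$. On the other hand,
\begin{equation}\label{eq:small}
\frac{\one^\top\Hb\one}k=\sum_l\kappa_l\min\{l/k,1\}\le2\sum_l\kappa_l\big(1-(1-1/k)^l\big)=2k^{-\alpha}.
\end{equation}

On $(\mathbb C^k)^{\otimes j}$, let $\Db_j$ be the sum of the $j$ operators that apply $\Tb$ to one tensor factor. The operator $j\Ib-\Db_j$ has norm at most $j$, and its $(jk)$th power is zero. For $j\ge1$ and $|\mu|\le1/2$, the Neumann series gives
\begin{equation}\label{eq:res}
\|(\Db_j-\mu\Ib)^{-1}\|\le\frac{jk}{j-1/2}\Big(1-\frac1{2j}\Big)^{-jk}\le2k\,2^k\le\rho^{-1}.
\end{equation}

\medskip\noindent Step 2. We turn $\Tb$ into a Markov generator. Let $\Rb=\Ib-\delta(\Hb+\Bb/\varepsilon)$. For $\zeta=e^{\pm2\pi i/3}$, inequality \eqref{eq:sector} gives
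\[
\Ib+\zeta\Rb+\bar\zeta\Rb^\top=\delta\big(\Hb\mp i\sqrt3\,\Bb/\varepsilon\big)\succeq0 .
\]
For $\zeta=1$ this matrix is $3\Ib-2\delta\Hb\succeq0$. Hence the block circulant matrix with first block row $(\Ib,\Rb,\Rb^\top)$ is a covariance matrix. Let $(X_0,X_1,X_2)$ be the corresponding centered Gaussian triple. Each $X_s$ is standard Gaussian in $\R^k$, and the joint law is invariant under cyclic shifts.

On the Gaussian space $L^2$, define $\Gamma f(y)=\Ex[f(X_1)\mid X_0=y]$ and
\[
\mathcal A_\sigma=\frac1\delta\Big(I-\frac{1+\sigma}2\,\Gamma-\frac{1-\sigma}2\,\Gamma^*\Big),\qquad \sigma\in\{0,\varepsilon\}.
\]
Then $\|\mathcal A_\sigma\|\le2/\delta$ and $\re\langle f,\mathcal A_\sigma f\rangle\ge0$.

We use Mehler's formula \cite[Ch.~4]{janson}. The space $L^2$ is the orthogonal sum of the spaces $\mathcal H_j$ of Hermite polynomials of degree $j$. Each $\mathcal H_j$ is isometric to the symmetric tensors in $(\mathbb C^k)^{\otimes j}$. Under this isometry, $\Gamma$ and $\Gamma^*$ act as $\Rb^{\otimes j}$ and $(\Rb^\top)^{\otimes j}$.

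Expanding in $\delta$ shows that $\mathcal A_\varepsilon=\Db_j+O(\delta r^2)$ on $\mathcal H_j$ for $1\le j\le r$. Let $\mathcal V=\mathcal H_1\oplus\dots\oplus\mathcal H_r$. Since $\delta r^2=o(\rho)$, \eqref{eq:res} yields
\begin{equation}\label{eq:low}
\|(\mathcal A_\varepsilon-\mu)f\|\ge\tfrac\rho2\|f\|\qquad(f\in\mathcal V,\ |\mu|\le1/2).
\end{equation}
For large $k$ we have $\|\Rb\|^2\le1-\delta\lambda_{\min}(\Hb)$ and $r\lambda_{\min}(\Hb)\ge4$. Hence $\|\Rb\|^j\le e^{-2\delta}\le1-\delta$ for $j>r$, and
\begin{equation}\label{eq:high}
\re\langle f,\mathcal A_\varepsilon f\rangle\ge\|f\|^2\qquad\Big(f\in\bigoplus_{j>r}\mathcal H_j\Big).
\end{equation}

\medskip\noindent Step 3. We discretize. Cut each coordinate axis into $N_0$ intervals of equal Gaussian measure. This cuts $\R^k$ into $N=N_0^k$ cells. Let $\Pi$ be the conditional expectation onto the cells. We claim that, for some $N_0=e^{O(k^3)}$,
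\begin{equation}\label{eq:approx}
\|\psi-\Pi\psi\|\le\frac{\delta\rho}{24}\|\psi\|\qquad(\psi\in\mathcal V).
\end{equation}

First let $\psi$ be a real polynomial of degree at most $r$ in one variable. We use the standard Gaussian bounds $\|\psi'\|_2\le\sqrt r\|\psi\|_2$ and $\|\psi\|_4\le3^{r/2}\|\psi\|_2$; see \cite[Ch.~5]{janson} for the second. Let $\xi$ be standard Gaussian, and let $\xi'$ be a conditionally independent copy given the interval containing $\xi$. A point $s$ lies between $\xi$ and $\xi'$ with probability at most
\[
\min\{N_0^{-1},e^{-s^2/2}\}\le N_0^{-1/4}e^{-3s^2/8}.
\]
So the difference $Y=\psi(\xi)-\psi(\xi')$ satisfies
\[
\|Y\|_1\le N_0^{-1/4}\int|\psi'(s)|e^{-3s^2/8}\,ds\le CN_0^{-1/4}\sqrt r\,\|\psi\|_2 .
\]
By Jensen's and H\"older's inequalities,
\[
\|\psi-\Pi\psi\|_2\le\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}\le C^rN_0^{-1/12}\|\psi\|_2.
\]
In $k$ variables, we apply this to each coordinate in turn and to real and imaginary parts. The resulting bound is $kC^rN_0^{-1/12}\|\psi\|$, which proves the claim.

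Now set
\[
\omega_x=\frac N{3\delta}\,\mathbb P\big(X_s\text{ lies in cell }x_s\text{ for }s=0,1,2\big).
\]
The total weight is $N/(3\delta)$. Identify vectors in $\mathbb C^N$ with functions constant on cells. By cyclic invariance,
\[
\varphi^*\Sb_\sigma f=\frac N\delta\,\Ex\Big[\overline{\varphi(X_0)}\Big(f(X_0)-\frac{1+\sigma}2f(X_1)-\frac{1-\sigma}2f(X_2)\Big)\Big]=N\langle\varphi,\mathcal A_\sigma f\rangle .
\]
Thus $\Sb_\sigma=\Pi\mathcal A_\sigma\Pi$ on these functions.

\medskip\noindent Step 4. We verify the two properties. Suppose that (i) fails for some $f$, normalized to have $L^2$ norm one. Since $f$ has mean zero, $f=f_1+f_2$ with $f_1\in\mathcal V$ and $f_2\in\bigoplus_{j>r}\mathcal H_j$. For every unit vector $\psi\in\mathcal V$, \eqref{eq:approx} gives
\[
|\langle\psi,(\mathcal A_\varepsilon-\mu)f\rangle|\le|\langle\Pi\psi,(\Sb_\varepsilon-\mu)f\rangle|+\frac{\delta\rho}{24}\cdot\frac3\delta\le\frac\rho4 .
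\]
Both $\mathcal V$ and its orthogonal complement are invariant under $\mathcal A_\varepsilon$. So $\|(\mathcal A_\varepsilon-\mu)f_1\|\le\rho/4$, and \eqref{eq:low} gives $\|f_1\|\le1/2$. Now \eqref{eq:high} leads to the contradiction
\[
\tfrac34\le\|f_2\|^2\le\re\langle f,\mathcal A_\varepsilon f\rangle=\re\langle f,\Sb_\varepsilon f\rangle\le\tfrac12+\tfrac\rho8 .
\]

For (ii), take $\psi(y)=\one^\top y/\sqrt k$. The operator $\mathcal A_0$ acts as $\Hb$ on $\mathcal H_1$, so $\langle\psi,\mathcal A_0\psi\rangle\le2k^{-\alpha}$ by \eqref{eq:small}. By \eqref{eq:approx}, the mean-zero function $\Pi\psi$ has Rayleigh quotient at most $2k^{-\alpha}+O(\rho)$. This is at most $3k^{-\alpha}$ for large $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $k$ be large, and take $N$ and $\omega$ from Lemma~\ref{lem:chain}. Put
\[
Q=8^kN^4,\qquad q=18\sum_x\lceil Q\omega_x\rceil,\qquad m=2q^8 .
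\]
Then $Q\le q\le e^{O(k^4)}$. Let $\GG_0$, $\Fb_0$ and $\Gb(\lambda)$ be as in \eqref{eq:green}, for this value of $m$.

\medskip\noindent Step 1. We build the graph. At least $cm/q^2$ nodes of $\GG_0$ have their diagonal entries of $\Gb(1)$ in one interval of length $q^{-2}$. Let $g\in\mathcal I$ be one of these entries. Since $\|\Gb(1)\|\le C$, each row and column of $\Gb(1)$ has at most $Cq^4$ entries of modulus greater than $q^{-2}$. As $m/q^6=2q^2$, a greedy choice gives $q$ pairwise nonadjacent nodes such that
\begin{equation}\label{eq:term}
|\Gb(1)_{ij}-g\delta_{ij}|\le q^{-2}\qquad\text{for all chosen }i,j.
\end{equation}

Take $N$ disjoint copies of $\GG_0$. For each triple $x$, add $2\lceil Q\omega_x\rceil$ \emph{units}. A unit consists of three triangles $j=0,1,2$, where corner $s$ of triangle $j$ lies in copy $x_{s+j}$. There are $q$ corners in all. We place them, each in its prescribed copy, at the positions of the $q$ different chosen nodes.

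The triangles are disjoint, and none of their edges is an edge of a copy. The resulting graph is therefore simple and has maximum degree five. It has $n=Nm\le e^{O(k^4)}$ nodes.

\medskip\noindent Step 2. We define the algorithms. A period first runs through the triangles and then applies $\Fb_0$ in every copy. In each unit, the three triangles are all forward, all reversed, or all merged. With $g$ as in Step 1, Lemma~\ref{lem:tri} associates one of the matrices $p\Lambda_{|e|}$, $p\Lambda_{-|e|}$, $p'\Lambda_0$ with the unit. We call the unit positive, negative or merged accordingly.

For every $x$, we divide the units in the following proportions, rounding to integers.
\begin{center}
\begin{tabular}{c|ccc}
 & positive & negative & merged\\ \hline
$\mathsf P_{\rm slow}$ & $1/2$ & $1/2$ & $0$\\
$\mathsf P_{\rm fast}$ & $(1+\varepsilon/|e|)/2$ & $(1-\varepsilon/|e|)/2$ & $0$\\
$\mathsf T_{\rm slow}$ & $0$ & $0$ & $1$\\
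$\mathsf T_{\rm fast}$ & $1/2$ & $(1-\phi)/2$ & $\phi/2$
\end{tabular}
\end{center}
Here $\phi\in[0,1]$ solves
\[
\frac{\phi\,p|e|}{(2-\phi)p+\phi p'}=\varepsilon .
\]
Such a $\phi$ exists, and $\varepsilon\le|e|$, by \eqref{eq:eps}. We obtain $\mathsf T_{\rm fast}$ by merging some of the negative units of $\mathsf P_{\rm slow}$. Thus statements (i) and (ii) of the theorem hold.

Since $\Lambda_\sigma$ is affine in $\sigma$, in each row of the table the weighted mean of the three matrices is $\tilde p\Lambda_\sigma$ with $\tilde p\in[c,C]$. Here $\sigma=\varepsilon$ for the fast algorithms and $\sigma=0$ for the slow ones.

\medskip\noindent Step 3. We reduce the characteristic polynomial. Fix one of the four algorithms and introduce three matrices:
\begin{itemize}
\item $\Eb$ is the $q\times q$ block diagonal matrix with one block $\Eb_{\rm f}$, $\Eb_{\rm r}$ or $\Eb_{\rm m}$ for each triangle;
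\item $\Ub$ is the $q\times N$ zero-one matrix recording the copy in which each corner lies;
\item $\Gb_q(\lambda)$ is the principal submatrix of $\Ib_N\otimes\Gb(\lambda)$ indexed by the corners.
\end{itemize}
We have $\Fb=(\Ib_N\otimes\Fb_0)(\Ib-\widehat\Eb)$, where $\widehat\Eb$ is $\Eb$ extended by zeros.

For $|\lambda-1|\le q^{-2}$, \eqref{eq:term} gives $\|\Gb_q(\lambda)-g\Ib\|=O(1/q)$. By Lemma~\ref{lem:tri}, $\Ib+\Gb_q(\lambda)\Eb$ is then invertible with bounded inverse. Define the analytic $N\times N$ matrix
\[
\Sb(\lambda)=\Ub^\top\Eb\big(\Ib+\Gb_q(\lambda)\Eb\big)^{-1}\Ub .
\]
Using \eqref{eq:green} and the identity $\det(\Ib+\Xb\Yb)=\det(\Ib+\Yb\Xb)$, we get, for $\lambda\ne1$,
\begin{align*}
\det(\lambda\Ib-\Fb)&=\det(\lambda\Ib-\Fb_0)^N\det\Big(\Ib+\Gb_q(\lambda)\Eb+\frac{\Ub\Ub^\top\Eb}{m(\lambda-1)}\Big)\\
&=\Big(\frac{\det(\lambda\Ib-\Fb_0)}{m(\lambda-1)}\Big)^N\det\big(\Ib+\Gb_q(\lambda)\Eb\big)\,\det\big(\Sb(\lambda)+m(\lambda-1)\Ib\big).
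\end{align*}
The first two factors in the last line extend analytically to $\lambda=1$ and have no zero in the disc $|\lambda-1|\le q^{-2}$.

Since $\|\Ub\|^2\le q$, replacing $\Gb_q(\lambda)$ by $g\Ib$ changes $\Sb(\lambda)$ by $O(1)$ in norm. After this replacement, a unit on the triple $x$ contributes $\Ub_x^\top\Xb\Ub_x$, where $\Xb$ is its matrix from Step 2. Rounding costs $O(1)$ for each of the $N^3$ triples. Therefore
\[
\|\Sb(\lambda)-2Q\tilde p\,\Sb_\sigma\|=O(N^3).
\]

Put $\lambda=1-2Q\tilde p\,\mu/m$ and $\widehat\Sb(\mu)=\Sb(\lambda)/(2Q\tilde p)$. The disc $|\mu|\le1/2$ is mapped into the interior of the disc $|\lambda-1|\le q^{-2}$. On it,
\begin{equation}\label{eq:pert}
\|\widehat\Sb(\mu)-\Sb_\sigma\|\le\eta:=C8^{-k}/N .
\end{equation}
Both matrices in \eqref{eq:pert} have zero row and column sums, so they act on $\one^\perp$. Consequently, apart from one copy of the eigenvalue $1$, the eigenvalues of $\Fb$ with $|\mu|\le1/2$ correspond, with multiplicity, to the zeros of
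\[
\Theta(\mu)=\det\big((\widehat\Sb(\mu)-\mu\Ib)|_{\one^\perp}\big).
\]

\medskip\noindent Step 4. We compare the gaps. Consider a fast algorithm. Since $\eta<4^{-k}/8$, Lemma~\ref{lem:chain}(i) and \eqref{eq:pert} show that $\Theta$ has no zero with $|\mu|\le1/2$. Hence the eigenvalue $1$ is simple, which shows that the graph is connected. Every other eigenvalue satisfies $|1-\lambda|\ge Q\tilde p/m$. The algorithm is $(1/3,5)$-bounded, so Lemma~\ref{lem:period}(iii) gives
\[
\gamma_2\ge cQ/m .
\]

Now consider a slow algorithm. Since $2N\eta<k^{-\alpha}$, there is a number $\varrho\in[4k^{-\alpha},5k^{-\alpha}]$ at distance greater than $\eta$ from every eigenvalue of $\Sb_0$. The matrix $\Sb_0$ is positive semidefinite, so $\|(\Sb_0-\mu\Ib)^{-1}\|<1/\eta$ on the circle $|\mu|=\varrho$. Thus
\[
\Sb_0+\tau\big(\widehat\Sb(\mu)-\Sb_0\big)-\mu\Ib
\]
is invertible on this circle for all $0\le\tau\le1$. By the argument principle, the number of zeros of $\Theta$ inside the circle equals the number of eigenvalues of $\Sb_0|_{\one^\perp}$ there. By Lemma~\ref{lem:chain}(ii), this number is at least one. Hence
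\[
\gamma_2\le Ck^{-\alpha}Q/m .
\]

The ratio of a fast gap to a slow gap is therefore at least $ck^\alpha\ge c(\log n)^{\alpha/4}$. The four period lengths differ by a factor of at most three. Also, $-\log(1-\gamma)\ge\gamma$ always, and $-\log(1-\gamma)\le2\gamma$ for $\gamma\le1/2$. So the same bound holds for the convergence rates, with a smaller constant. Taking $\alpha_0=\alpha/5$ and letting $k\to\infty$ completes the proof. \hfill$\square$

\section{Conclusions}\label{sec:concl}
For periodic clique gossiping with doubly stochastic weights bounded below and boundedly many updates per node, the union graph determines the gap up to a polylogarithmic factor. The order of the updates and the choice of cliques can both change it by such a factor, and merging triangles can change it in either direction.

The exponent $\beta$ in Theorem~\ref{thm:main} is large, and we have not matched it with the exponent $\alpha_0$ in Theorem~\ref{thm:sharp}. We do not know whether $\beta$ can be taken independent of $w$ and $\Delta$. It is also open whether a similar principle holds for cliques of unbounded size when each node lies in boundedly many of them.

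\end{document}
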